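# Cost-oblivious SVRG with Multiscale Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A master node minimizes a ridge-regularized average of $N$ smooth convex functions, with known smoothness constants, by requesting gradients from sets of workers in synchronous rounds. The network charges a cost that depends on the set. We ask how much is gained by designing the algorithm for this cost, in the dimension-free worst case and at high accuracy. We give one variance-reduced algorithm that never sees the cost. For all $2^N-1$ groups of workers simultaneously, its expected number of rounds involving the group is within $O(\log N)$ of the minimum over all randomized algorithms. It is therefore within $O(\log N)$ of optimal for every coverage cost, including energy use and waiting for stragglers with any joint delay distribution. For general monotone subadditive costs it is within $O(N^{1/4}\log^{3/2}N)$ of optimal, and no single algorithm improves the exponent $1/4$. A polynomial loss is unavoidable even for submodular costs.

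## 1. Introduction

Suppose that $N$ workers hold convex functions $f_i:\mathbb R^d\to\mathbb R$, where $f_i$ is $L_i$-smooth, and that a master node seeks

$$w^\star=\arg\min_{w\in\mathbb R^d}\ \frac1N\sum_{i\in[N]}f_i(w)+\frac\mu2\|w\|^2. \tag{1}$$

In each round the master obtains gradients from a set $S$ of workers and pays $c(S)$. This may be the energy they spend, the delay of the slowest one, or the time they occupy a shared channel.

Anonymous (n.d.) tunes the sampling probabilities and mini-batch size of the stochastic variance-reduced gradient method (SVRG) to such costs, and concludes that the optimizer and the network should be designed together. This raises two questions. What is the least cost over all algorithms? How close to it can an algorithm come without knowing the network?

We approach both through groups of workers. For $A\subseteq[N]$, let $\kappa(A)=\sum_{i\in A}L_i/(N\mu)$, and let $T(A)$ count the rounds that involve at least one member of $A$. Our first result is one algorithm that reaches relative accuracy $\epsilon$ with

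$$\mathbb E\,T(A)\lesssim\Big(1+\sqrt{\kappa(A)\ln N}\Big)\ln\frac1\epsilon\qquad\text{for every }A\subseteq[N]. \tag{2}$$

Here and below, the constants $L_i\ge\mu$ are known, $\epsilon\le 1/(100+\kappa([N]))$, and workers evaluate their functions only at points chosen by the master. Optimality refers to the worst case over all dimensions. We draw three consequences.

- **For coverage costs, co-design gains at most a logarithm.** These costs are the nonnegative combinations of the counts $T(A)$. We determine their minimum up to $O(\log N)$, and our algorithm attains it. This covers stragglers and congestion.
- **There need not be a good mini-batch size.** Let $c(S)=\sqrt{|S|}$ and $L_i=N\mu$. Every method that uses one batch size together with full gradients pays $\Omega(N^{2/3})$ per unit of $\ln(1/\epsilon)$. Ours pays $O(N^{1/2}\log^{3/2}N)$.
- **For general costs, co-design can gain $N^{1/4}$ and no more,** up to logarithms. Here costs are monotone and subadditive. A polynomial gain already occurs for matroid rank functions.

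Section 2 discusses earlier work. Section 3 gives the model, the algorithm and its convergence. Section 4 treats coverage costs and their use cases, Section 5 treats general costs, and Section 6 concludes. Auxiliary lemmas and proofs are in the appendices.

*Notation:* $[N]=\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb 1$ is an indicator. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We put $\kappa_i=\kappa(\{i\})$ and $\kappa=\kappa([N])$.

## 2. Literature Review

### 2.1. Cost-efficient Distributed Optimization

Anonymous (n.d.) minimizes additive and congestion costs over the parameters of SVRG (Johnson & Zhang, 2013). Mohri et al. (2026) study additive query costs and prove a lower bound for Lipschitz sums. Scaman et al. (2017) give optimal methods when all workers compute in every iteration. Tyurin et al. (2024) treat asynchronous workers on nonconvex sums, which is a different model from ours.

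Gradient sliding (Lan & Ouyang, 2016; Ivanova et al., 2020) queries two parts of an objective at different frequencies. The split must be fixed in advance, whereas (2) holds for all splits at once. The aim of serving many costs with one solution comes from network design (Goel & Estrin, 2003).

### 2.2. Arbitrary and Importance Sampling Strategies

Special cases of (2) are known without the factor $\sqrt{\ln N}$. Accelerated gradient descent handles $A=[N]$ (Nesterov, 2004). Accelerated importance sampling handles single workers (Chambolle et al., 2018; Wang & Zhang, 2022). For equal $L_i$, mini-batch Katyusha handles both (Allen-Zhu, 2017), and Qian et al. (2021) analyze a loopless version under arbitrary sampling.

These methods miss the intermediate groups. With $\kappa_i=1$ and batches of size $\sqrt N$, Katyusha contacts a group of $\sqrt N$ workers in about $\sqrt N$ rounds per unit of $\ln(1/\epsilon)$. Bound (2) gives about $N^{1/4}$.

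Our algorithm borrows several devices:

- nested snapshots (Zhou et al., 2018) and multilevel estimation (Giles, 2008);
- the correction of stored estimates in SAGA (Defazio et al., 2014);
- the pull towards a snapshot in Katyusha;
- separate query points for separate summands (Lan & Zhou, 2018);
- Poisson clocks (Even et al., 2021).

The new step is to pull towards a snapshot at every time scale, which pays for sampling at every batch size. The building block of our lower bound is Nesterov's chain, flattened and randomly rotated as in Woodworth & Srebro (2016).

## 3. Multiscale SVRG and Convergence Results

### 3.1. Setting

**Assumption 1.** We have $N\ge2$. Each $f_i$ is convex with $L_i$-Lipschitz gradient. The numbers $L_i\ge\mu>0$ are known, and $0<\epsilon\le1/(100+\kappa)$.

This assumption holds throughout. In a *round*, the master selects a set $S$ and at most $Q$ points for each $i\in S$. It then receives the values and gradients of $f_i$ at those points. The integer $Q\ge2$ is arbitrary but independent of $d$.

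All choices, including when to stop, may be adaptive and random. We make no span assumption. An algorithm is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat w-w^\star\|^2\le\epsilon\|w^\star\|^2$ on every instance in every dimension.

A *cost* is a monotone set function with $c(\emptyset)=0$ and $c(S\cup S')\le c(S)+c(S')$. Any nonnegative price list acquires these properties if the network may serve a request by the cheapest family of sets that covers it. Define

$$\mathrm{Cost}(\mathcal A,c)=\sup_{d,\ f_1,\dots,f_N}\mathbb E\sum_{\text{rounds}}c(S),\qquad \mathrm{OPT}(c)=\inf_{\epsilon\text{-accurate }\mathcal A}\mathrm{Cost}(\mathcal A,c).$$

Algorithms do not observe their charges, but the algorithm in $\mathrm{OPT}(c)$ may be designed for $c$.

### 3.2. Multiscale SVRG

Put $F_i=f_i/(N\mu)$. Then $F_i$ is $\kappa_i$-smooth and $w^\star+\sum_i\nabla F_i(w^\star)=0$. Set

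$$h=\lceil\log_4N\rceil,\qquad M=2h+1,\qquad B=20M,\qquad t_\epsilon=\ln\frac{1+\kappa}{\epsilon}\le2\ln\frac1\epsilon .$$

The *base level* of worker $i$ is the largest $l\in\{1,1+h,1+2h,\dots\}$ with $4^l\le B\kappa_i$, or $1$ if there is none. Workers with the same base level $l$ form a *class* $C$, and we write $F_C=\sum_{i\in C}F_i$. The *top level* of $C$ is the least integer $u\ge l$ with $4^u\ge B\kappa(C)$. Since $B\kappa_i<4^{l+h}$ on $C$, we have $u\le l+2h$.

The master keeps a point $z$. For each class it also keeps snapshots $\tilde w_l,\dots,\tilde w_u$ and vectors $v_l,\dots,v_u$. We suppress the class index. The current query point of the class is

$$x=\frac{z+\sum_{j=l}^u\theta_j\tilde w_j}{1+\sum_{j=l}^u\theta_j},\qquad\theta_j=\frac{2^j-1}{M}. \tag{3}$$

By convention, $\tilde w_{u+1}=x$ and $v_{u+1}=0$ at all times.

**Definition 1.** A *level-$j$ sampling* is a random vector $\xi\in\mathbb R^N$ with finitely many values such that $\mathbb E\xi_i=1$ for all $i$ and

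$$\mathrm{Cov}(\xi)\preceq\frac{4^j}{B}\,\mathrm{diag}(1/\kappa_1,\dots,1/\kappa_N).$$

With a fresh draw of $\xi$, let

$$\Delta_j(a,b)=\sum_{i\in C}\xi_i\big(\nabla F_i(a)-\nabla F_i(b)\big).$$

Computing this takes one round, with $S=\{i\in C:\xi_i\ne0\}$.

> **Algorithm 1** Multiscale SVRG
>
> 1. **Inputs:** $\mu$, $L_1,\dots,L_N$, $\epsilon$, and a level-$j$ sampling for each $j\ge2$.
> 2. Set $z$ and all snapshots to $0$, and query all workers at $0$. In each class, set $v_l=\nabla F_C(0)$ and $v_j=0$ for $j>l$.
> 3. Until time $t_\epsilon$, run the following independent Poisson clocks in every class. All right-hand sides use the state just before the clock rings.
>    - *Refresh at level $l$*, at rate $2^l$: set $v_l\leftarrow\nabla F_C(x)$.
>    - *Refresh at level $j$*, for $l<j\le u$, at rate $2^{j-1}$: set $v_j\leftarrow\Delta_j(x,\tilde w_{j-1})$.
>    - *Step at level $j$*, for $l<j\le u+1$, at rate $2^j$: set $z\leftarrow z-2^{-j}\big(\Delta_j(\tilde w_j,\tilde w_{j-1})-v_j\big)$.
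>
>    Every refresh at a level $j$ also sets $\tilde w_k\leftarrow x$ for $j\le k\le u$, and $v_k\leftarrow0$ for $j<k\le u$.
> 4. Between rings, let $\dot z=-z-v$, where $v$ is the sum of all $v_j$ in all classes.
> 5. **Return:** $z$.

The clocks are internal to the master and do not measure physical time. Line 4 has a closed-form solution. Workers keep no state, and after the first round the master needs only a weighted sum of their replies.

**Proposition 1.** *For any choice of samplings, Algorithm 1 satisfies*

$$\mathbb E\|z(t)-w^\star\|^2\le(1+\kappa)e^{-t}\|w^\star\|^2,$$

*so it is $\epsilon$-accurate. If each request at level $j$ has expected cost at most $\gamma_j$, its expected total cost is at most*

$$c([N])+6t_\epsilon\sum_{j\ge1}2^j\gamma_j. \tag{4}$$

### 3.3. One Sampling for All Groups

Let $R_1=[N]$. For $j\ge2$, let $R_j$ contain each worker $i$ independently with probability

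$$p_{ij}=\min\{1,B\kappa_i/4^j\},$$

and take $\xi_i=\mathbb 1_{i\in R_j}/p_{ij}$. This is a level-$j$ sampling. Thus a level that rings twice as often samples four times as sparsely. We denote Algorithm 1 with this choice by $\mathcal U$. It does not depend on any cost.

**Theorem 1.** *For every $A\subseteq[N]$, algorithm $\mathcal U$ satisfies*

$$\mathbb E\,T(A)\le1+\Big(12+24\sqrt{B\kappa(A)}\Big)t_\epsilon .$$

## 4. Minimum Cost without Co-design

### 4.1. Coverage Costs

A *coverage cost* has the form $c(S)=\sum_{A\neq\emptyset}c_A\mathbb 1_{S\cap A\ne\emptyset}$ with all $c_A\ge0$. A run then costs $\sum_Ac_AT(A)$. Define

$$\psi(k)=\frac1{\ln(1+k^{-1/2})},\qquad\Phi(c)=\sum_Ac_A\,\psi(\kappa(A)),\qquad\Gamma=\sqrt{\ln N}+\frac1{\psi(\min_i\kappa_i)},$$

with $\psi(0)=0$. The function $\psi$ is increasing and satisfies $\sqrt k\le\psi(k)\le1+\sqrt k$. Since $\kappa_i\ge1/N$, we always have $\Gamma\lesssim\ln N$. If every $L_i\ge N\mu$, then $\Gamma\lesssim\sqrt{\ln N}$.

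**Theorem 2.** *For every coverage cost $c$,*

$$\Phi(c)\ln\frac1\epsilon\ \lesssim\ \mathrm{OPT}(c)\ \le\ \mathrm{Cost}(\mathcal U,c)\ \lesssim\ \Gamma\,\Phi(c)\ln\frac1\epsilon .$$

*Hence $\mathrm{Cost}(\mathcal U,c)\lesssim\alpha\Gamma\,\mathrm{OPT}(c)$ for any cost $c$ with $g\le c\le\alpha g$ for some coverage cost $g$.*

Taking a single nonzero $c_A$ shows that Theorem 1 is tight up to $O(\Gamma)$ for each group. This holds even against algorithms that may query all other workers for free.

### 4.2. Use Cases

#### 4.2.1. Stragglers

Suppose that each round draws fresh delays $(\tau_1,\dots,\tau_N)$ from an arbitrary joint distribution with finite means. The master chooses $S$ before the draw and waits for every reply. The expected duration is

$$c(S)=\mathbb E\max_{i\in S}\tau_i=\mathbb E\int_0^\infty\mathbb 1_{S\cap\{i:\,\tau_i>s\}\ne\emptyset}\,ds,$$

which is a coverage cost. Up to a factor $O(\Gamma)$, the least expected training time is therefore

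$$\ln\frac1\epsilon\cdot\mathbb E\int_0^\infty\psi\big(\kappa(\{i:\tau_i>s\})\big)\,ds .$$

Algorithm $\mathcal U$ attains this without knowing which workers are slow. The same run is within $O(\Gamma)$ of optimal for every energy cost $\sum_{i\in S}c_i$.

#### 4.2.2. Congestion in Wireless Communications

**Corollary 1.** *If a cost $c(S)$ depends only on $|S|$, then $\mathrm{Cost}(\mathcal U,c)\lesssim\Gamma\,\mathrm{OPT}(c)$.*

In the channel model of Anonymous (n.d.), the throughput at load $s$ is $r_0se^{-s/r_1}$. Delivering $s$ packets at that rate takes time $e^{s/r_1}/r_0$. For $r_1\ge1$, optimal splitting by the network reduces this to $\Theta((1+s/r_1)/r_0)$. Up to $O(\Gamma)$, the least latency is then

$$\frac1{r_0}\Big(\psi(\kappa)+\frac1{r_1}\sum_i\psi(\kappa_i)\Big)\ln\frac1\epsilon .$$

The network must control its own load, but the optimizer needs neither $r_0$ nor $r_1$.

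For other costs of this kind, tuning a batch size is polynomially worse than $\mathcal U$, even when the cost is known.

**Corollary 2.** *Let $L_i=N\mu$ and $c(S)=\sqrt{|S|}$. Then*

$$\mathrm{Cost}(\mathcal U,c)\lesssim\sqrt N\,(\ln N)^{3/2}\ln(1/\epsilon).$$

*Every $\epsilon$-accurate algorithm whose nonempty requests have sizes in a fixed set of $k$ values costs $\gtrsim N^{1/2+1/(4k)}\ln(1/\epsilon)$. If that set is $\{b,N\}$, it costs $\gtrsim N^{2/3}\ln(1/\epsilon)$.*

#### 4.2.3. Multi-hop Networks

**Corollary 3.** *Let the master and workers be vertices of a connected graph with positive link costs. Let $c(S)$ be the cost of the cheapest tree joining $S$ to the master. Then $\mathrm{Cost}(\mathcal U,c)\lesssim\Gamma\ln N\cdot\mathrm{OPT}(c)$.*

## 5. The Value of Co-design for General Costs

For a family $\mathcal C$ of costs, the *competitive ratio* of an $\epsilon$-accurate algorithm $\mathcal A$ is the least $\rho$ such that $\mathrm{Cost}(\mathcal A,c)\le\rho\,\mathrm{OPT}(c)$ for all $c\in\mathcal C$.

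**Proposition 2.** *Suppose that all $L_i$ are equal and that $\mathcal C$ is closed under relabeling the workers. Then the competitive ratio of $\mathcal U$ on $\mathcal C$ is within $O(\Gamma)$ of the best possible.*

**Theorem 3.**

*(a) On the family of all costs, $\mathcal U$ has competitive ratio $\lesssim N^{1/4}(\ln N)^{3/2}$.*

*(b) Let $N=q^2$ for a sufficiently large prime $q$, and let $L_i=N\mu$. On the family of all costs, every $\epsilon$-accurate algorithm has competitive ratio $\gtrsim N^{1/4}/(\ln N)^2$.*

*(c) Let $N=q^3$ for a sufficiently large prime $q$, and let $L_i=N\mu$. On matroid rank functions, every $\epsilon$-accurate algorithm has competitive ratio $\gtrsim N^{1/12}/\ln N$.*

In (b) and (c), the workers are points of a finite geometry whose hyperplanes are cheap. A random hyperplane estimates a sum about as well as an independent sample of the same size. Only an algorithm that knows the geometry can use this. Since matroid rank functions are submodular, (c) shows that diminishing marginal costs are not enough to make co-design unnecessary.

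## 6. Conclusions

In synchronous gradient rounds, one algorithm is nearly optimal for every group of workers at once. Knowledge of the network is then worth at most a logarithmic factor for stragglers, energy and congestion. For general costs, its worst-case value is $N^{1/4}$ up to logarithms.

We have not determined whether $\Gamma$ can be replaced by a constant. The exact exponent for submodular costs, which lies between $1/12$ and $1/4$, is also left open. Our lower bounds need high dimension. They do not cover local training within a round, or rounds that end before all requested replies arrive.

# Appendices

## A. Useful Definitions and Lemmas

Within a class $C$, write

$$D(a,b)=F_C(a)-F_C(b)-\langle\nabla F_C(b),a-b\rangle,$$

and define $D^i$ in the same way for $F_i$. We use the standard inequalities for smooth convex functions (Nesterov, 2004):

$$\|\nabla F_i(a)-\nabla F_i(b)\|^2\le2\kappa_iD^i(a,b),\qquad\|\nabla F_C(a)-\nabla F_C(b)\|^2\le2\kappa(C)D(a,b). \tag{A.1}$$

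**Lemma 1.** *The estimate $\Delta_j(a,b)$ has mean $\nabla F_C(a)-\nabla F_C(b)$. For every point $x$,*

$$\mathbb E\|\Delta_j(a,b)-\mathbb E\Delta_j(a,b)\|^2\le\frac{4^{j+1}}B\big(D(a,x)+D(b,x)\big).$$

**Lemma 2 (Hard function).** *There is an absolute constant $C_0$ with the following property. For all $k,\eta>0$ and $m\in\mathbb N$, there are a dimension $d$ and a random convex $1$-smooth function $H$ on $\mathbb R^d$ such that:*

1. *the minimizer $w_H$ of $kH+\frac12\|\cdot\|^2$ has norm at most $2$;*
2. *any randomized procedure that queries values and gradients of $H$ in $T$ adaptive batches of at most $m$ points, where $T$ may be random, has output satisfying*

$$\mathbb E\|\hat w-w_H\|^2\ge\tfrac12\,\mathbb E\,e^{-C_0T/\psi(k)}-\eta .$$

**Lemma 3.** *For real $r\in[1,N]$, the function $g_r(S)=r\big(1-(1-1/r)^{|S|}\big)$ is a coverage cost, and*

$$(1-1/e)\min\{|S|,r\}\le g_r(S)\le\min\{|S|,r\}.$$

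*If $L_i=N\mu$ for all $i$, then $\mathrm{OPT}(\min\{|\cdot|,r\})\gtrsim\sqrt{Nr}\,\ln(1/\epsilon)$.*

For $a\in\mathbb R_+^N$, write $a(S)=\sum_{i\in S}a_i$, which is a coverage cost. Put $\Lambda=1+\ln N$.

**Lemma 4.** *For every cost $c$ and set $X$, there is $a\in\mathbb R^N_+$ supported on $X$ with $a(X)\ge c(X)/\Lambda$ and $a(S)\le c(S)$ for all $S$.*

## B. Proofs

### B.1. Lemma 1

Put $y_i=\nabla F_i(a)-\nabla F_i(b)$. Definition 1, applied to each coordinate, bounds the variance by $(4^j/B)\sum_{i\in C}\|y_i\|^2/\kappa_i$. Adding and subtracting $\nabla F_i(x)$ and using (A.1) gives $\|y_i\|^2\le4\kappa_i(D^i(a,x)+D^i(b,x))$. Sum over $i$. ∎

### B.2. Proposition 1

In each class, let $E(w)=D(w,w^\star)\ge0$ and $D_j=D(\tilde w_j,x)$, so that $D_{u+1}=0$. The identity $v_l=\nabla F_C(\tilde w_l)$ holds at all times. For $l<j\le u+1$, define the errors

$$e_j=v_j-\nabla F_C(\tilde w_j)+\nabla F_C(\tilde w_{j-1}).$$

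Consider the potential

$$\Psi=\frac12\|z-w^\star\|^2+\sum_C\Big(\frac1M\sum_{j=l}^uE(\tilde w_j)+\sum_{j=l+1}^u4^{-j}\|e_j\|^2\Big).$$

Let $\mathcal L$ be the generator of the process, that is, the expected rate of change given the current state. We show that $(\mathcal L+1)\Psi\le0$.

*The point $z$.* The contribution of a class to the mean velocity of $z$, from Line 4 and from its steps, telescopes:

$$-\sum_{j=l}^uv_j-\sum_{j=l+1}^{u+1}\big(\nabla F_C(\tilde w_j)-\nabla F_C(\tilde w_{j-1})-v_j\big)=-\nabla F_C(x).$$

Using $w^\star+\sum_C\nabla F_C(w^\star)=0$, we obtain

$$(\mathcal L+1)\tfrac12\|z-w^\star\|^2=-\tfrac12\|z-w^\star\|^2+\sum_C\Big(-\langle\nabla E(x),z-w^\star\rangle+\sum_{j=l+1}^{u+1}V_j\Big). \tag{A.2}$$

Here $V_j$ is the second-order term of the step at level $j$. By Lemma 1,

$$V_j=2^{-j-1}\,\mathbb E\|\Delta_j(\tilde w_j,\tilde w_{j-1})-v_j\|^2\le2^{-j-1}\|e_j\|^2+\frac{2^{j+1}}B(D_j+D_{j-1}). \tag{A.3}$$

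*The snapshots.* Refreshes at levels at most $j$ have total rate $2^j$. Hence

$$(\mathcal L+1)E(\tilde w_j)=E(x)+(2^j-1)\big(E(x)-E(\tilde w_j)\big).$$

By (3), $z-x=\sum_j\theta_j(x-\tilde w_j)$. Convexity gives $\langle\nabla E(x),x-w^\star\rangle\ge E(x)$, and therefore

$$\langle\nabla E(x),z-w^\star\rangle\ge E(x)+\sum_{j=l}^u\theta_j\big(E(x)-E(\tilde w_j)+D_j\big).$$

A class has at most $M$ snapshots, so

$$(\mathcal L+1)\frac1M\sum_{j=l}^uE(\tilde w_j)-\langle\nabla E(x),z-w^\star\rangle\le-\sum_{j=l}^u\theta_jD_j. \tag{A.4}$$

*The errors.* Let $l<j\le u$. A refresh below level $j$ sets $e_j$ to zero. A refresh at level $j$ replaces it by the sampling error of $\Delta_j(x,\tilde w_{j-1})$. Nothing else changes it. Lemma 1 and the bound $2^j-1\ge2^{j-1}$ give

$$(\mathcal L+1)\,4^{-j}\|e_j\|^2\le-2^{-j-1}\|e_j\|^2+\frac{2^{j+1}}BD_{j-1}. \tag{A.5}$$

For $j=u+1$, (A.1) and $\kappa(C)\le4^u/B$ give

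$$2^{-u-2}\|e_{u+1}\|^2\le\frac{2^{u-1}}BD_u. \tag{A.6}$$

*Summation.* Combine (A.2)–(A.6). The terms $\|e_j\|^2$ with $j\le u$ cancel. The coefficient of each $D_j$ is at most

$$\frac{2^{j+1}+2^{j+2}+2^{j+2}}B-\theta_j=\frac{2^{j-1}}M-\frac{2^j-1}M\le0 .$$

Thus $(\mathcal L+1)\Psi\le0$.

The total clock rate is finite, and the flow and the jumps grow at most linearly in the state. The state therefore has finite moments on bounded time intervals, and Dynkin's formula gives $\mathbb E\Psi(t)\le e^{-t}\Psi(0)$. Since

$$\Psi(0)\le\tfrac12\|w^\star\|^2+\sum_CE(0)\le\tfrac12(1+\kappa)\|w^\star\|^2,$$

the first claim follows.

A class uses only levels in $[l,l+2h+1]$, and distinct base levels differ by at least $h$. So at most four classes use level $j$. Each makes requests at that level at rate at most $\frac32\cdot2^j$. Adding the initial round gives (4). ∎

### B.3. Theorem 1

In $\mathcal U$, a request at level $j$ is distributed as $R_j\cap C$. This includes the base level, where $R_l\supseteq C$ with probability one. So (4) holds with $\gamma_j=\mathbb E\,c(R_j)$.

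Take $c(S)=\mathbb 1_{S\cap A\ne\emptyset}$ and $\lambda=B\kappa(A)$. Then $\gamma_1\le1$, and a union bound gives $\gamma_j\le\min\{1,\lambda4^{-j}\}$ for $j\ge2$. Splitting the sum at $2^j=\sqrt\lambda$ gives $\sum_j2^j\gamma_j\le2+4\sqrt\lambda$. ∎

### B.4. Lemma 2

*Construction.* For parameters $n\ge2$, $\delta\ge0$ and $\sigma\in(0,1)$, put $\varphi(s)=\frac12(|s|-\delta)_+^2$ and

$$G(y)=\tfrac12y_1^2+\sum_{s=1}^{n-1}\varphi(y_{s+1}-y_s)+(1-\sigma)\varphi(y_n).$$

This function is convex and $4$-smooth, with $G(0)=0$ and $\nabla G(0)=0$.

Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Let $\chi(w)$ be a fixed smooth function of $\|w\|^2$ that equals $1$ for $\|w\|\le4$ and $0$ for $\|w\|\ge8$. By the product rule, $\chi(w)G(U^Tw)$ has a $C_1$-Lipschitz gradient for an absolute constant $C_1\ge1$. With $\beta=\sqrt{1-\sigma^2}/\sigma$, define

$$H(w)=\frac1{3C_1}\Big(\chi(w)G(U^Tw)+C_1(\|w\|-2)_+^2-\beta\langle u_1,w\rangle\Big).$$

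The function $(\|w\|-2)_+^2$ is convex and $2$-smooth, and its Hessian is at least $I$ when $\|w\|\ge4$. So $H$ is $1$-smooth with a positive semidefinite Hessian almost everywhere. Hence it is convex.

Put $K=k/(3C_1)$, and choose $\sigma$ so that $K(1-\sigma)^2=\sigma$. Then $\sigma^{-1/2}\le1+K^{-1/2}$. Bernoulli's inequality gives $\sigma^2\ge e^{-C_0/\psi(k)}$ with $C_0=4\sqrt{3C_1}$.

Let $y^\star$ minimize $K(G(y)-\beta y_1)+\frac12\|y\|^2$. For $\delta=0$, the optimality conditions are solved by $y^\star_s=\beta\sigma^s$. In that case $\sum_{t>s}(y_t^\star)^2=\sigma^{2s}-\sigma^{2n}$ for $0\le s\le n$. The minimizer is continuous in $\delta$. Choosing $n$ large and then $\delta>0$ small, we obtain

$$\|y^\star\|<2,\qquad\sum_{t>s}(y_t^\star)^2\ge\sigma^{2s}-\eta\quad\text{for all }s\ge0. \tag{A.7}$$

The gradient of $kH+\frac12\|\cdot\|^2$ vanishes at $Uy^\star$, so $w_H=Uy^\star$.

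*Hiding the frame.* For $1\le s<n$, obtain $H_s$ from $H$ by deleting the terms of $G$ that involve $y_{s+1},\dots,y_n$. It depends only on $u_1,\dots,u_s$. The functions $H$ and $H_s$ have the same value and gradient at $w$ if $\|w\|\ge8$, or if $|\langle u_t,w\rangle|<\delta/2$ for all $t\ge s$.

Fix the random seed of the procedure. Consider a simulated run that answers batch $s$ using $H_s$, and aborts if batch $n$ is requested. The points of batch $s$ depend only on $u_1,\dots,u_{s-1}$. Given these vectors, each $u_t$ with $t\ge s$ is uniform on the unit sphere of their orthogonal complement. So a query of norm at most $8$ satisfies $\mathbb E\langle u_t,w\rangle^2\le64/(d-n)$.

By Markov's inequality and a union bound, the simulated and real runs agree, until stopping or abortion, except with probability $256mn^2/(\delta^2(d-n))$.

Suppose that the simulated run stops after $s<n$ batches. This event and the vector $a=\hat w-\sum_{t\le s}y_t^\star u_t$ depend only on $u_1,\dots,u_s$. Given those, $b=\sum_{t>s}y_t^\star u_t$ has a uniform direction in a space of dimension $d-s$. Except with probability $2/(d-n)$, we have $\langle a,b\rangle^2\le\frac12\|a\|^2\|b\|^2$. In that case

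$$\|\hat w-w_H\|^2=\|a-b\|^2\ge\tfrac12\|b\|^2 .$$

Take $d$ so large that the two exceptional probabilities sum to at most $\eta$. Outside these events, (A.7) gives $\|\hat w-w_H\|^2\ge\frac12(\sigma^{2T}-\eta)$ in the real run. For $T\ge n$ this holds because the right side is nonpositive. Taking expectations proves the lemma. ∎

### B.5. Theorem 2

The upper bound follows from Theorem 1, since $1+\sqrt{B\kappa(A)}\lesssim\Gamma\psi(\kappa(A))$ for nonempty $A$.

For the lower bound, assume $\Phi(c)>0$ and put $\omega_A=c_A\psi(\kappa(A))/\Phi(c)$. These weights sum to one. For each $A$ with $\omega_A>0$, draw an independent $H_A$ from Lemma 2 with $k=\kappa(A)$, $\eta=\epsilon$ and $m=NQ$. Give it its own block $w_A$ of coordinates, and set

$$F_i(w)=\kappa_i\sum_{A\ni i}\omega_AH_A\big(w_A/\sqrt{\omega_A}\big).$$

The blocks are orthogonal, so $F_i$ is convex and $\kappa_i$-smooth. Problem (1) separates over the blocks, with $w_A^\star=\sqrt{\omega_A}\,w_{H_A}$. In particular, $\|w^\star\|^2\le4$.

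Fix $A$ and condition on the functions of the other blocks. A round that misses $A$ reveals nothing about $H_A$. A round that meets $A$ can be answered with one batch of at most $NQ$ queries to $H_A$. Lemma 2 therefore applies with $T=T(A)$. For any $\epsilon$-accurate algorithm, summing over blocks and using Jensen's inequality gives

$$4\epsilon\ge\frac12\sum_A\omega_A\,\mathbb E\,e^{-C_0T(A)/\psi(\kappa(A))}-\epsilon\ge\frac12\exp\Big(-\frac{C_0}{\Phi(c)}\,\mathbb E\sum_Ac_AT(A)\Big)-\epsilon .$$

So the expected cost on this random instance is at least $\Phi(c)\ln(1/(10\epsilon))/C_0$, and the worst-case cost is no smaller. Since $\epsilon\le1/100$, the logarithm is at least $\frac12\ln(1/\epsilon)$.

The last claim holds because $\mathrm{Cost}$ and $\mathrm{OPT}$ are monotone and homogeneous in $c$. ∎

### B.6. Lemma 3

Let $A$ contain each worker independently with probability $1/r$. Then $g_r(S)=r\Pr(S\cap A\ne\emptyset)$, which is a coverage cost. The upper bound on $g_r$ is a union bound. The lower bound follows from $1-e^{-s}\ge(1-1/e)\min\{s,1\}$.

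If $\kappa_i=1$, then $\Phi(g_r)\ge r\,\mathbb E\sqrt{|A|}$. With $\nu=N/r\ge1$, we have $\mathbb E|A|=\nu$ and $\mathbb E|A|^2\le2\nu^2$. Hölder's inequality gives

$$\mathbb E\sqrt{|A|}\ge\frac{(\mathbb E|A|)^{3/2}}{(\mathbb E|A|^2)^{1/2}}\ge\sqrt{\nu/2}.$$

Now apply Theorem 2. ∎

### B.7. Corollary 1

Write $c(s)$ for the cost of $s$ workers. Put $\tilde c(0)=0$, and $\tilde c(s)=\min_{k\in[N]}c(k)(1+s/k)$ for $s\ge1$. Monotonicity and subadditivity give $c\le\tilde c\le2c$.

The sequence $\tilde c$ is nondecreasing and concave, so $\tilde c(s)=\sum_{r=1}^Na_r\min\{s,r\}$ with $a_r\ge0$. By Lemma 3, the coverage cost $g=\frac12\sum_ra_rg_r$ satisfies $g\le c\le4g$. Apply Theorem 2. ∎

### B.8. Corollary 2

For $j\ge2$ we have $\mathbb E\sqrt{|R_j|}\le\min\{\sqrt{BN}\,2^{-j},BN4^{-j}\}$. Substituting in (4) gives the upper bound.

Let the permitted sizes be $b_1<\dots<b_k$. At each permitted size $s$, the number $\sqrt s$ is at least each of

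$$\sqrt{b_1}\min\{s,1\},\qquad\frac{\min\{s,\sqrt{b_mb_{m+1}}\}}{\sqrt{b_m}}\quad(1\le m<k),\qquad\frac{\min\{s,N\}}{\sqrt{b_k}} .$$

By Lemma 3, the cost is $\gtrsim\lambda\sqrt N\ln(1/\epsilon)$, where $\lambda$ is the largest of the numbers $b_1^{1/2}$, $(b_{m+1}/b_m)^{1/4}$ and $(N/b_k)^{1/2}$. Telescoping gives $N\le\lambda^{4k}$. For the sizes $\{b,N\}$, it gives $N\le\lambda^6$. ∎

### B.9. Corollary 3

Fakcharoenphol et al. (2004) prove that every $n$-point metric embeds in a random weighted tree that shortens no distance and stretches each by $O(\log n)$ in expectation. Apply this to the shortest-path metric on the master and workers.

Let $g(S)$ be the expected weight of the subtree joining $S$ to the master. An edge is used exactly when $S$ meets the set of workers beyond it, so $g$ is a coverage cost.

Let $m(S)$ be the minimum spanning tree weight of $S$ and the master in the original metric. Shortcutting a tour around a tree gives $c\le m\le2c$ and $m\le2g$. The stretch bound gives $g\lesssim m\ln N$. Theorem 2 therefore applies, after rescaling $g$, with $\alpha=O(\ln N)$. ∎

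### B.10. Lemma 4

This is the greedy argument of Chvátal (1979). Among the remaining elements of $X$, repeatedly choose a nonempty set $Y$ minimizing $c(Y)/|Y|$. Give each of its elements that price, and remove them. By subadditivity, the prices sum to at least $c(X)$.

While $m\ge1$ elements of a set $S$ remain, the next price is at most $c(S)/m$. So the prices in $S$ sum to at most $c(S)\sum_{m\le N}1/m\le\Lambda c(S)$. Divide all prices by $\Lambda$. ∎

### B.11. Proposition 2

For a permutation $\pi$, put $c^\pi(S)=c(\pi S)$. Let $\bar c$ be the average of the $c^\pi$. This is a cost that depends only on $|S|$. Equal smoothness constants give $\mathrm{OPT}(c^\pi)=\mathrm{OPT}(c)$. Every $\epsilon$-accurate $\mathcal A$ satisfies

$$\max_\pi\mathrm{Cost}(\mathcal A,c^\pi)\ge\mathrm{Cost}(\mathcal A,\bar c)\ge\mathrm{OPT}(\bar c). \tag{A.8}$$

The law of the requests of $\mathcal U$ is independent of the instance and invariant under permutations. Hence, by Corollary 1,

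$$\mathrm{Cost}(\mathcal U,c)=\mathrm{Cost}(\mathcal U,\bar c)\lesssim\Gamma\,\mathrm{OPT}(\bar c).$$

If $\mathcal A$ has competitive ratio $\rho$ on $\mathcal C$ and $c\in\mathcal C$, then (A.8) gives $\mathrm{OPT}(\bar c)\le\rho\,\mathrm{OPT}(c)$. ∎

### B.12. Theorem 3(a)

Put $c_i=c(\{i\})$, $X(s)=\{i:\sqrt{\kappa_i}\ge s\}$, and

$$P=\int_0^\infty c(X(s))\,ds,\qquad W=\Big(\sum_ic_i^2\kappa_i\Big)^{1/2}.$$

For any $\lambda>0$ and $j\ge2$, monotonicity and subadditivity give

$$\mathbb E\,c(R_j)\le c\big(X(2^j/\lambda)\big)+\sum_{i:\ \lambda\sqrt{\kappa_i}<2^j}B\kappa_i4^{-j}c_i .$$

Multiply by $2^j$, sum over $j$, and apply the Cauchy–Schwarz inequality:

$$\sum_{j\ge2}2^j\,\mathbb E\,c(R_j)\le2\lambda P+\frac{2B}\lambda\sum_ic_i\sqrt{\kappa_i}\le2\lambda P+\frac{2B\sqrt N}\lambda W. \tag{A.9}$$

Let $Z=\mathrm{OPT}(c)/\ln(1/\epsilon)$. By Theorem 2, $\Phi(g)\lesssim Z$ for every coverage cost $g\le c$. We use three such costs.

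*First,* take $g(S)=\max_{i\in S}c_i$. Minkowski's inequality gives

$$\Phi(g)\ge\int_0^\infty\sqrt{\kappa(\{i:c_i>s\})}\,ds\ge W .$$

Thus $W\lesssim Z$.

*Second,* apply Lemma 4 to $[N]$. Since $\psi(\kappa_i)\ge\psi(1/N)\gtrsim1/\Lambda$, we obtain $c([N])\lesssim\Lambda^2Z$.

*Third,* for each integer $k$ with $2^k\le c([N])$, let $s_k$ be the largest $s$ with $c(X(s))\ge2^k$. Integrating over level sets gives $P\le\sum_k2^ks_k$.

Lemma 4 and rescaling give an additive cost $a^k\le c$, supported on $X(s_k)$, with total mass $2^k/\Lambda$. Set its entries below $2^k/(2N\Lambda)$ to zero. At least half the mass remains, so

$$\Phi\Big(\sum_ka^k\Big)\ge\sum_k\frac{2^ks_k}{2\Lambda}\ge\frac P{2\Lambda}.$$

Fix $S$. If $a^k(S)>0$, then $2^k/\Lambda\le2Nc(S)$. The indices with $2^k/\Lambda\le c(S)$ contribute at most $2c(S)$ to $\sum_ka^k(S)$. At most $2+\log_2N$ other indices contribute, each at most $c(S)$. Thus $\sum_ka^k\le4\Lambda c$, and so $P\lesssim\Lambda^2Z$.

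By (4), (A.9) and $B\lesssim\Lambda$, the competitive ratio is

$$\lesssim\Lambda^2+\lambda\Lambda^2+\Lambda\sqrt N/\lambda .$$

Take $\lambda=N^{1/4}\Lambda^{-1/2}$. ∎

### B.13. Theorem 3(b) and (c)

Identify the workers with $\mathbb F_q^n$, where $n\in\{2,3\}$. All $\kappa_i$ equal $1$. For large $q$ there is a single class, with base level $1$. Both families of costs are closed under relabeling. By (A.8), it suffices to find $c$ for which $\mathrm{OPT}(\bar c)/\mathrm{OPT}(c)$ is large.

*An algorithm that knows the geometry.* Suppose that each point costs at most $1$ and each affine hyperplane costs at most $\gamma$. Then $c([N])\le q\gamma$.

A uniformly random hyperplane $Y$ contains a given point with probability $1/q$. It contains two given distinct points with probability

$$p=\frac{q^{n-1}-1}{q(q^n-1)}\le q^{-2}.$$

Hence $\xi=q\mathbb 1_Y$ has mean $\mathbf 1$, and

$$\mathrm{Cov}(\xi)=(q-q^2p)I-(1-q^2p)\mathbf 1\mathbf 1^T\preceq qI .$$

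At levels $j\ge2$ with $4^j\le Bq^2$, use the average of $\lceil Bq/4^j\rceil$ independent copies of $\xi$. This satisfies Definition 1 and costs at most $\gamma(1+Bq/4^j)$. At higher levels use the sampling of Section 3.3, whose expected cost is at most $BN/4^j$. Proposition 1 gives

$$\mathrm{OPT}(c)\lesssim(q\gamma+N/q)\ln N\,\ln(1/\epsilon). \tag{A.10}$$

*Part (b).* Take $n=2$, and let $c(S)$ be the least number of lines covering $S$. Then $\gamma=1$, so $\mathrm{OPT}(c)\lesssim q\ln N\ln(1/\epsilon)$.

A uniformly random set of $s\le q$ points has $k$ points on some line with probability at most

$$(q^2+q)\binom skq^{-k}\le\frac{2q^2}{k!}.$$

This is at most $1/2$ for some $k=O(\ln q)$. When no line holds $k$ of the points, covering them takes at least $s/k$ lines. Together with monotonicity, this gives $\bar c(S)\gtrsim\min\{|S|,q\}/\ln N$.

Lemma 3 now gives $\mathrm{OPT}(\bar c)\gtrsim q^{3/2}\ln(1/\epsilon)/\ln N$. The ratio is $\gtrsim q^{1/2}/(\ln N)^2=N^{1/4}/(\ln N)^2$.

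*Part (c).* Take $n=3$ and $k=\lfloor\sqrt q\rfloor$. Map each point to the vector of its monomials of total degree at most $k$. Let $c(S)$ be the rank over $\mathbb F_q$ of the vectors of $S$. This is the matroid of a Reed–Muller code.

Since $k<q$, the monomials are linearly independent as functions. The total rank is therefore $r=\binom{k+3}3\ge q^{3/2}/6$. On a plane, the monomials restrict to polynomials of degree at most $k$ in two variables, so we may take $\gamma=\binom{k+2}2\le3q$. By (A.10),

$$\mathrm{OPT}(c)\lesssim q^2\ln N\,\ln(1/\epsilon).$$

Translations preserve rank. A random translate of a fixed basis meets a set $X$ in an independent set of expected size $r|X|/N$. Hence $c(X)\ge r|X|/N$ for every $X$. In particular, a set of rank at most $r/2$ spans at most $N/2$ of the points.

Now add points in random order. As long as at most $r/2$ points have been added, the next one raises the rank with probability at least $1/2$. It follows that $\bar c(S)\ge\frac14\min\{|S|,r\}$. Lemma 3 gives

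$$\mathrm{OPT}(\bar c)\gtrsim\sqrt{Nr}\,\ln(1/\epsilon)\gtrsim q^{9/4}\ln(1/\epsilon).$$

The ratio is $\gtrsim q^{1/4}/\ln N=N^{1/12}/\ln N$. ∎
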